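# Continuous Generative Flow Networks with a Uniform Backward Policy Revert to Soft Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous generative flow network (GFlowNet) with zero loss samples its reward, whatever its backward policy. We show that with the uniform backward policy and standard action distributions, this guarantee cannot be reached even approximately. Let the actions range over any convex body, and let the forward policy output any mixture of a fixed number of log-concave densities, with arbitrary dependence on the state. We prove that the optimal trajectory KL divergence diverges with the horizon, and we determine it up to a $\log\log$ term. We also identify the optimal sampler: it converges to the reward multiplied by the volume of paths. This is the bias of entropy-regularized reinforcement learning that GFlowNets were designed to remove. A different log-concave backward policy eliminates it. In the quarter-circle environment of Lahlou et al. (2023), we prove that the optimal Beta-mixture sampler collapses onto the diagonal of the square as the step size vanishes.

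## 1 Introduction

Entropy-regularized, or *soft*, reinforcement learning (RL) samples an object in proportion to its reward times the number of ways to construct it. GFlowNets remove the second factor (Bengio et al., 2021). Trajectory balance (TB; Malkin et al., 2022) does so by distributing each object's reward over its constructions with a backward policy, often taken uniform over the parents of each state.

Lahlou et al. (2023, Thms. 1–2) extended this method to continuous spaces and proved that zero loss implies correct sampling. On a finite graph, a softmax can express every positive distribution over children, so a large enough network attains zero loss. A continuous policy must instead choose a *head*, such as a Gaussian or Beta mixture, from a restricted family. One might hope that this restriction costs little when the reward is smooth and the steps are small, as it does for diffusion samplers. We show that it can cost the entire path-count correction.

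Our **first contribution** is a lower bound for every convex action set, every dimension, and every policy with log-concave mixture heads. It comes with a nearly matching upper bound and the exact limit of the optimal sampler. Our **second contribution** is a corresponding theorem for the quarter-circle environment of Lahlou et al. It allows Beta mixtures with unbounded parameters and a growing number of components. Neither theorem limits the size or smoothness of the network.

§2 recalls the objective and earlier work, §3 treats convex action sets, and §4 treats the quarter-circle environment. The proofs are in the appendices.

## 2 Background and related work

### 2.1 Trajectory balance and soft RL

A reward density $r$ with integral $Z$ and a backward policy define a law $Q$ on trajectories: draw an endpoint from $r/Z$ and walk back to the source. A forward policy defines another law $P$, with terminating distribution $P_\top$. At the true $Z$, the TB loss is $(\log dP/dQ)^2$.

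For a fixed backward policy, the expected on-policy TB gradient is proportional to the gradient of $\mathrm{KL}(P\|Q)$ (Malkin et al., 2023; Lahlou et al., 2023, §4.2). We therefore call a policy *optimal* if it minimizes this divergence. The value of the log-partition parameter that fits $P$ best is $\log Z-\mathrm{KL}(P\|Q)$.

Tiapkin et al. (2024) and Deleu et al. (2024) express TB as soft RL with the log backward probabilities added to the reward. Mohammadpour et al. (2024) introduce the maximum-entropy backward policy, which we use in §3.5. Their plots also show uneven flow along the edges of a discrete grid under the uniform backward policy.

### 2.2 Approximation limits

On finite graphs, every positive backward policy admits an exact forward policy (see Morozov et al., 2025). Brunswic (2026) gives an infinite graph on which existence depends on the backward policy. Silva et al. (2025) derive limitations from the expressivity of graph neural networks. In our setting an exact flow exists and the networks are unrestricted.

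For diffusion models, isotropic Gaussian heads can incur path KL error of order $1/T$ in $T$ steps (Chen et al., 2023, Thm. 7), and full covariances achieve $O(1/T^2)$ (Akhtar et al., 2026). These errors vanish as $T$ grows. Ours diverges, even for mixtures with full covariances, and the terminal error persists too.

The closest observation is empirical. Lahlou et al. (2023, §4.1) found that a uniform backward policy performs worse than a learned one. They noted that it requires a complicated distribution at the first step. Our bounds hold even if the first step may have *any* density. Gritsaev et al. (2025) report benefits of learned backward policies for diffusion samplers.

## 3 A lower bound for bounded continuous actions

### 3.1 Practical summary

For a reward that varies on the scale $\sqrt T$ in $\mathbb R^d$, our results give the following picture.

| Backward policy | Forward heads | Optimal KL | Limiting sampler |
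|---|---|---|---|
| Uniform | Unrestricted | $0$ | reward |
| Uniform | $K$ log-concave components | $(\frac d2+o(1))\log T$ | reward × path volume |
| Maximum entropy | One truncated Gaussian | $o(1)$ | reward |

Paragraphs marked (⋆) give intuition and are not used in proofs.

**(⋆)** Away from the boundary of the reachable set, all states have the same volume of parents. There the uniform backward policy corrects nothing, so the whole correction is made in a boundary layer. In one dimension, each backward step inside this layer multiplies the distance to the boundary by a uniform random number. To reverse this, the forward policy must take heavy-tailed steps at exponentially small scales. A finite mixture pays a constant for each such step, and so it prefers to leave the layer early. What remains is soft RL.

### 3.2 State space, rewards and policies

Let $A\subset\mathbb R^d$ be a convex body with volume one and centroid $0$. Trajectories start at $x_0=0$, move by $x_{t+1}=x_t+\xi_t$ with $\xi_t\in A$, and stop at time $T\ge3$. The states at time $t\geq 1$ are the interior points of $tA$. With Lebesgue reference kernels, this is a finitely absorbing measurable pointed graph in the sense of Lahlou et al.

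For $t\ge2$, the actions leading to $x$ and their volume are
$$B_t(x)=A\cap(x-(t-1)A),\qquad b_t(x)=|B_t(x)|.$$
The uniform backward policy gives $Q$ the density
$$\frac{r(x_T)}Z\prod_{t=2}^T\frac1{b_t(x_t)},\qquad Z=\int_{TA}r, \tag{1}$$
on admissible trajectories.

The reward $r$ is a positive $C^2$ function on $\mathbb R^d$. It may depend on $T$, subject to
$$r(0)=1,\quad r\le\Lambda,\quad \|\nabla\log r\|\le\Lambda/\sqrt T,\quad\|\nabla^2\log r\|\le\Lambda/T. \tag{2}$$
Examples are $\varrho(x/\sqrt T)$ and $\varrho(x/T)$, where $\varrho$ is bounded, $\varrho(0)=1$, and $\log\varrho$ has bounded first and second derivatives. Constants $c,C>0$ depend only on $A$, $\Lambda$ and the integer $K$ below. By (2), $cT^{d/2}\le Z\le\Lambda T^d$.

**Definition 1 (Policies).** Fix a family $\mathcal H$ of densities on $A$. Assume that it contains all isotropic Gaussians truncated to $A$, and that each member is a mixture of at most $K$ log-concave densities. The class $\mathcal P$ consists of all measurable Markov policies whose action densities at times $t\ge1$ belong to $\mathcal H$. The first action may have any density.

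Let $S_t$ be a sum of $t$ independent uniform points of $A$, and let $n_t$ be its density. Thus $n_T(x)$ is the volume of paths ending at $x$. Soft RL with terminal reward $\log r$ samples
$$\pi^{\rm soft}(x)\propto r(x)\,n_T(x).$$

### 3.3 The optimal sampler

**Theorem 1.** *Under the uniform backward policy:*

1. *For every $P\in\mathcal P$ and $\lambda\ge0$,*
$$Q\Big(\log\frac{dQ}{dP}\le\lambda\Big)\le\frac{C(\lambda+\log T)^d}{Z}.$$
2. *The optimal value satisfies*
$$\log Z-d\log\log T-C\ \le\ \inf_{P\in\mathcal P}\mathrm{KL}(P\|Q)\ \le\ \log Z+C.$$
3. *If $P\in\mathcal P$ is within $o(1)$ of this infimum as $T\to\infty$, then $\mathrm{TV}(P_\top,\pi^{\rm soft})\to0$.*

Here $dQ/dP$ is the ratio of densities, taken to be infinite where the density of $P$ vanishes.

Part 1 holds however the policy was trained. For large $T$, taking $\lambda=c\sqrt T$ shows that the TB loss at the true $Z$ is $\Omega(T)$ on at least half of the target trajectories. It also gives $\mathrm{KL}(Q\|P)=\Omega(\sqrt T)$. Since $P(\log dQ/dP>\lambda)\le e^{-\lambda}$, Markov's inequality further shows that importance sampling with $e^{o(\sqrt T)}$ trajectories returns $o(Z)$ with probability tending to one.

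**(⋆)** Part 3 describes the error exactly. Let $\gamma$ be the centered Gaussian density with the covariance of $S_1$. For an integrable reward $\varrho(x/\sqrt T)$, the rescaled sampler converges to a density proportional to $\varrho\gamma$ instead of $\varrho$. For the reward $\varrho(x/T)$, the law of $x_T/T$ converges to a point mass.

### 3.4 Escape from the boundary layer

Let $\|x\|_A=\inf\{s>0:x\in sA\}$; this gauge need not be symmetric. Define the *gap* and the *escape time* by
$$y_t=t-\|x_t\|_A,\qquad \sigma=\min\big(T,\ \inf\{t:y_t\ge d+2\}\big).$$
Let $Q^\circ$ be the law (1) for $r\equiv1$. Theorem 1 rests on the following inequality.

**Proposition 1.** *For every $P\in\mathcal P$ and every probability measure $\mu$ on trajectories,*
$$\mathbb E_\mu\sigma\le C\big(\mathrm{KL}(\mu\|P)+\mathrm{KL}(\mu\|Q^\circ)+\log T\big).$$

**(⋆)** The Brunn–Minkowski inequality makes the exact forward policy for $Q^\circ$ log-*convex*. Near the boundary, its tails along rays are too heavy for a finite sum of log-*concave* functions. This argument needs no smoothness of $A$ and no formula for the flow.

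### 3.5 Changing the backward policy

The maximum-entropy backward policy picks a parent $x_t$ with density proportional to $n_t(x_t)$. This is a single log-concave density, and it does not depend on the reward. Let $Q^*$ be the resulting trajectory law.

**Proposition 2.** *Let $r(x)=\varrho(x/\sqrt T)$ satisfy (2), with $\varrho$ fixed and integrable. Then $\inf_{P\in\mathcal P}\mathrm{KL}(P\|Q^*)\to0$. One truncated Gaussian per step suffices.*

## 4 The quarter-circle environment

The environment of Lahlou et al. (2023, §4.1) is the unit square with step size $\rho$. The first move lands in the quarter disc of radius $\rho$ at the origin. At each later state, the policy either stops or moves a distance $\rho$ in a northeastern direction that stays in the square. (Their text also forces a stop when $\|s\|>1-\rho$, which would leave part of the square unreachable. We only clip the arcs to the square.) The uniform backward policy returns to the source from the quarter disc, and is otherwise uniform on the arc of parents.

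Assume that $1/\Lambda\le r\le\Lambda$ and that $r$ is continuous at almost every point of the diagonal. Their piecewise constant reward satisfies this.

Let $\mathcal P_\rho$ consist of policies with any first-step density, any stopping rule, and directions drawn from mixtures of at most $K$ Beta laws rescaled to the admissible arc. The mixture parameters may be restricted to any Borel set that includes the uniform law. All choices may depend on the whole history.

**Theorem 2.** *Under the uniform backward policy, for $\rho\le1/4$ and a constant $C$ depending only on $\Lambda$,*
$$\log\frac1\rho-CK\ \le\ \inf_{P\in\mathcal P_\rho}\mathrm{KL}(P\|Q)\ \le\ \log\frac1\rho+C.$$
*Suppose that $\rho\to0$, $K=o(\log(1/\rho))$, and $P$ is within $o(1)$ of the infimum. Then $P_\top$ converges weakly to the law of $(U,U)$, where $U\in[0,1]$ has density proportional to $r(u,u)$.*

The theorem also covers Markov policies, because they have the same infimum. Indeed, the chain rule writes the objective as a sum of nonnegative Borel stage costs over a bounded number of stages. A nearly minimizing measurable selector in the Bellman equation is then nearly optimal (Bertsekas & Shreve, 1978, Chs. 7–9).

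**(⋆)** The optimal sampler of a two-dimensional density becomes one-dimensional, so its total variation error tends to one. For the reward of Lahlou et al., two of the four high-reward corners disappear.

## 5 Conclusion

The zero-loss guarantee for continuous GFlowNets treats all backward policies alike. Once the heads are finite mixtures, the backward policy can decide which distribution is learned. With bounded actions, the uniform choice yields the soft RL distribution, and larger networks do not help.

Our limit laws concern global optima, not training dynamics. The constants are not optimized, so the theorems do not quantitatively predict the experiments at $\rho=0.1$ and $0.25$. We prove the remedy of Proposition 2 only for convex action sets. Flow matching, which uses no backward policy, is outside the scope of the bounds.

## A Standard facts and auxiliary lemmas

We use the chain rule for KL, Pinsker's inequality, and the following facts.

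- **Gibbs' inequality.** $\mathbb E_\mu F\le\mathrm{KL}(\mu\|Q)+\log\mathbb E_Qe^F$. Equivalently, $\int p\log(p/k)\ge-\log\int k$ for a probability density $p$ and a function $k\ge 0$.
- **Hellinger distance.** $d_H^2(p,k):=\int(\sqrt p-\sqrt k)^2\le\mathrm{KL}(p\|k)$.
- **Convex geometry** (Schneider, 2014). The $d$th root of the volume of the parallel $d$-dimensional slices of a convex body is concave on its support. Also $-A\subset dA$, since $0$ is the centroid.
- **Local limit theorem** (Bhattacharya & Rao, 1976, Thm. 19.1). The density $\gamma_t$ of $S_t/\sqrt t$ converges to $\gamma$ uniformly, and hence in $L^1$.

Write $u_t=1-\|\xi_t\|_A$ and $\bar y_t=\min(y_t,1)$. Define
$$H_t(x)=\mathbb E\prod_{j=1}^{T-t}b_{t+j}(x+S_j)^{-1},\qquad H_T=1,$$
where the $S_j$ are partial sums of one random walk. Under $Q^\circ$, the density of $x_t$ is $H_t/T^d$, and the forward policy is
$$k_t(\xi\mid x)=\frac{H_{t+1}(x+\xi)}{b_{t+1}(x+\xi)\,H_t(x)}.$$

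**Lemma 1.**

1. *We have $y_t+u_t\le y_{t+1}\le y_t+d+1$. If $y_t\ge d+1$, then $b_t(x_t)=1$.*
2. *$H_t$ is log-convex, and $H_{t+1}(x+\xi)\le H_t(x)$ for $\xi\in A$.*
3. *$H_1(x_1)\le T^d y_1^{-d}/|A\cap-A|$.*
4. *$Q(\sigma\le m)\le\Lambda m^d/Z$ for every $m\ge0$.*

*Proof.* Part 1 follows from the triangle inequality and $\|-\xi\|_A\le d$.

The function $b_t^{1/d}$ is concave, so $1/b_t$ is log-convex. Hölder's inequality then makes $H_t$ log-convex. Being integrable, it is finite in the interior of $tA$. Moreover, $B_t(x)\subset B_{t+1}(x+\xi)$ and $b_t\le1$. Comparing the products term by term proves part 2.

For part 3, the symmetric set $x_1+y_1(A\cap-A)$ lies in $A$. The convex function $H_1$ is at most its average over this set at the center $x_1$, and $\int_AH_1=T^d$.

For part 4, the case $m\ge T$ is trivial, so take an integer $1\le m<T$. On $\{\sigma\le m\}$ we have $y_m\ge d+2$, so all later factors $b_t$ equal one. The density of $x_m$ there is $\mathbb E\,r(x_m+S_{T-m})/Z\le\Lambda/Z$. Finally, $|mA|=m^d$. ∎

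**Lemma 2 (One backward step).** *Let $t\ge1$ and $0<s<1$. Under $Q^\circ$, conditionally on $x_{t+1},\dots,x_T$, each of the events $\{u_t<s\bar y_{t+1}\}$ and $\{\bar y_t<s\bar y_{t+1}\}$ has probability at most $ds$.*

*Proof.* The action $\xi_t$ is uniform on the convex set $B_{t+1}(x_{t+1})$. Both $u_t$ and $y_t$ are nonnegative concave functions on this set.

On the segment $\xi_t\in[0,x_{t+1}]$ we have $u_t+y_t=y_{t+1}$, and $u_t$ ranges over $[1-\|x_{t+1}\|_A,1]$. Choosing $u_t=\bar y_{t+1}$, and then $u_t=\max(0,1-\|x_{t+1}\|_A)$, shows that each function has maximum at least $\bar y_{t+1}$ on the set.

Shrink the set by the factor $1-s$ towards a maximizer. On the result, the function is at least $s$ times its maximum. The result has relative volume $(1-s)^d\ge1-ds$. ∎

**Lemma 3 (Separation on a line).** *For all $K,M,d$ and $c_0>0$ there are $W\ge2$ and $\varepsilon>0$ with the following property. Let $h$ be log-convex on $[0,W]$, with $h(1)=1$ and $h\le e^M$. Let $\beta$ be measurable, with $c_0w\le\beta(w)\le w^d$ on $[1,W]$. Then every sum $f$ of $K$ nonnegative log-concave functions satisfies*
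$$\int_1^W\big(\sqrt f-\sqrt{h/\beta}\big)^2\ge\varepsilon.$$

*Proof.* Otherwise, take counterexamples $h_n$, $\beta_n$, $f_n=\sum_j f_{n,j}$ with $W=n$ and $\varepsilon=1/n$. Along a subsequence, $\sqrt{f_n}-\sqrt{h_n/\beta_n}\to0$ almost everywhere. Choose points $1<w_1<w_2<\cdots\to\infty$ where this convergence holds.

Convexity gives $e^{-M(w-1)}\le h_n(w)\le e^M$ for $w\geq1$. By diagonal extraction, $h_n$, $\beta_n$ and every $f_{n,j}$ converge at all the $w_i$. On these points the limits satisfy $\sum_jf_j=h/\beta$ and retain the three-point inequalities of log-convexity or log-concavity.

The successive slopes of $\log h$ are nondecreasing, and they are nonpositive because $h$ is bounded. Call their limit $-\lambda$. Then $h(w_i)e^{\lambda w_i}$ is nonincreasing and equals $e^{o(w_i)}$. By the bounds on $\beta$, the function $G(w)=e^{\lambda w}h(w)/\beta(w)$ satisfies
$$G(w_i)\to0,\qquad G(w_i)=e^{o(w_i)}.$$

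Each $e^{\lambda w}f_j(w)$ is log-concave and bounded by $G$. It therefore vanishes identically or strictly decreases between two consecutive points. In the second case, log-concavity forces exponential decay from then on. Hence their sum $G$ decays exponentially, a contradiction. ∎

Set $\delta=1/(4d)$. Given $M$ and $\eta$, call the step from $x_t$ *critical* if
$$y_{t+1}\le\eta,\qquad u_t\ge\delta y_{t+1},\qquad H_{t+1}(x_{t+1})\ge e^{-M}H_t(x_t).$$

**Lemma 4 (Critical steps are costly).** *For every $M$ there are $\eta\in(0,1/4]$ and $C'$, depending only on $d,K,M$, such that for all $1\le t<T$, all states $x$ at time $t$, and all $p\in\mathcal H$,*
$$k_t(\text{critical}\mid x)\le C'\,d_H^2\big(p,k_t(\cdot\mid x)\big).$$

*Proof.* Take $W,\varepsilon$ from Lemma 3 with $c_0=2^{-d-1}\delta/d$, and put $\eta=1/(2W)$. Use polar coordinates $\xi=(1-v)\omega$, with $\omega\in\partial A$ and $v\in[0,1]$. Fix $\omega$. Write $B(v)$, $b(v)$, $H(v)$ and $y(v)$ for the quantities at time $t+1$ at the point $x+(1-v)\omega$. Let $f(v)$ and $g(v)$ be the values of $p$ and $k_t$ along this ray.

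Suppose that $v=u$ is critical, so that $\delta y(u)\le u\le y(u)\le\eta$. Put
$$h(w)=H(uw)/H(u),\qquad\beta(w)=b(uw)/b(u).$$
By Lemma 1, $h$ is log-convex and at most $e^M$. Concavity of $b^{1/d}$ gives $\beta(w)\le w^d$ for $w\ge1$.

We claim that $\beta(w)\ge c_0w$ on $[1,W]$. Let $x'=x+(1-u)\omega$, which is nonzero. Choose a linear functional $\phi\le\|\cdot\|_A$ with $\phi(x')=\|x'\|_A$. The set $B(u)$ lies in the slab $1-y(u)\le\phi\le1$.

Let $e=x'/(d\|x'\|_A)$, so that $\pm e\in A$ and $\phi(e)=1/d$. The set $B(1)=A\cap(x-tA)$ contains the segment $x/(2t)+[-e/2,e/2]$. For $u\le v\le1/2$, convexity gives
$$B(v)\supset(1-\theta)B(u)+\theta B(1),\qquad\theta=\frac{v-u}{1-u}\in[v-u,\tfrac12].$$
The right side contains at least $\max(1,\theta/(d\,y(u)))$ translates of $(1-\theta)B(u)$ with disjoint interiors. Thus
$$\beta(w)\ge2^{-d}\max\big(1,\delta(w-1)/d\big)\ge c_0w.$$

Since $g(uw)=g(u)h(w)/\beta(w)$, Lemma 3 yields
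$$\int_u^{Wu}(\sqrt f-\sqrt g)^2\,dv\ge\varepsilon\,u\,g(u).$$
Integrate against $du/u$ over the critical values of $u$ to get
$$\varepsilon\int_{\rm critical}g(u)\,du\le\log W\int_0^{1/2}(\sqrt f-\sqrt g)^2\,dv.$$
The polar Jacobian is proportional to $(1-v)^{d-1}$, which varies by a factor of at most $2^{d-1}$ on $[0,1/2]$. Integrating over $\omega$ proves the lemma. ∎

## B Proofs of the results in §3

### B.1 Proof of Proposition 1

Assume both divergences are finite, and put $\mathcal D=\mathrm{KL}(\mu\|Q^\circ)$. Expectations are under $\mu$, and sums run over $1\le t<T$. Define
$$E_t=\{y_{t+1}<d+2\},\qquad I_t=\{u_t\ge\delta\bar y_{t+1}\},\qquad\ell=\sum_t\mu(E_t).$$
Then $\mathbb E\sigma\le\ell+2$, so it suffices to bound $\ell$.

**Many steps make progress.** By Lemma 2, $I_t$ has backward conditional probability at least $3/4$ under $Q^\circ$. So the variable $\mathbf 1_{E_t}(\log2-\mathbf 1_{I_t}\log3)$ has backward conditional exponential moment at most one. Gibbs' inequality for the sum of these variables gives
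$$\ell\le2\mathcal D+2\sum_t\mu(E_t\cap I_t). \tag{3}$$

**Few steps reduce the flow sharply.** Put $R_t=\log(\bar y_{t+1}/\bar y_t)\ge0$. It vanishes outside $E_t$ by Lemma 1. Lemma 2 bounds the backward conditional expectation of $e^{R_t/2}$ by $1+d$. The same bound holds for $R_T=\log(1/\bar y_T)$, since $x_T$ is uniform on $TA$ under $Q^\circ$. Apply Gibbs' inequality to
$$\sum_t\mathbf 1_{E_t}\big(R_t/2-\log(1+d)\big)+R_T/2-\log(1+d).$$
This gives $\mathbb E\log(1/y_1)\le2\mathcal D+2(\ell+1)\log(1+d)$.

The variables $\Delta_t=\log\big(H_t(x_t)/H_{t+1}(x_{t+1})\big)$ are nonnegative and sum to $\log H_1(x_1)$. By Lemma 1(3),
$$\sum_t\mathbb E\Delta_t\le C_1(\ell+\mathcal D+\log T),$$
with $C_1$ depending only on $A$. Choose $M=4C_1$, so that
$$\sum_t\mu(\Delta_t>M)\le\tfrac14(\ell+\mathcal D+\log T). \tag{4}$$
Take $\eta$ from Lemma 4.

**Counting the remaining steps.** A step in $E_t\cap I_t$ with $y_{t+1}>\eta$ increases the gap by at least $\delta\eta$. There are at most $(d+2)/(\delta\eta)$ such steps. Every other step in $E_t\cap I_t$ is critical or has $\Delta_t>M$. So (3) and (4) imply
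$$\ell\le C(\mathcal D+\log T)+4\sum_t\mu(\text{step }t\text{ is critical}).$$

Let $m_t$ be the conditional density of $\xi_t$ under $\mu$ given the past, and let $p_t$ be the head of $P$. For every set $S$ we have $m_t(S)\le2k_t(S)+2d_H^2(m_t,k_t)$. Lemma 4 and the triangle inequality for $d_H$ therefore give
$$m_t(\text{critical})\le C\big(\mathrm{KL}(m_t\|p_t)+\mathrm{KL}(m_t\|k_t)\big).$$
Take expectations, sum over $t$, and apply the chain rule. ∎

### B.2 Proof of Theorem 1

We use repeatedly that $Q\le CT^{d/2}Q^\circ$.

**Part 1.** Let $E$ be the event in the statement and $q=Q(E)$. If $q\le1/Z$ there is nothing to prove. Otherwise $\log(1/q)\le C\log T$, and $\mu=Q(\cdot\mid E)$ satisfies
$$\mathrm{KL}(\mu\|P)\le\lambda+C\log T,\qquad\mathrm{KL}(\mu\|Q^\circ)\le C\log T.$$
By Proposition 1, $\mathbb E_\mu\sigma\le m:=C(\lambda+\log T)$. Markov's inequality and Lemma 1(4) give
$$q/2\le Q(\sigma\le2m)\le\Lambda(2m)^d/Z.$$

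**A Gaussian policy for soft RL.** Let $V_t(x)=\mathbb E\,r(x+S_{T-t})$. The soft RL policy $V_{t+1}(x+\xi)/V_t(x)$ has a trajectory law $P^{\rm soft}$ with density $r(x_T)/V_0(0)$. By (2), $c\le V_0(0)\le\Lambda$.

The Hessian of $\log V_t$ is a weighted mean of $\nabla^2\log r$ plus a weighted covariance of $\nabla\log r$. Its norm is therefore at most $(\Lambda+\Lambda^2)/T$. Let $P^G$ use the truncated Gaussian heads
$$p^G_t(\xi\mid x)\propto\exp\big(\langle\nabla\log V_{t+1}(x),\xi\rangle-|\xi|^2/T\big).$$
By Taylor's theorem, their log-ratio to the soft RL policy is at most $C/T$ in absolute value. So each step has KL divergence at most $C/T^2$. From any state,
$$\mathrm{KL}(P^G\|P^{\rm soft})\le C/T,\qquad|\log dP^G/dP^{\rm soft}|\le C. \tag{5}$$

**Part 2.** Since $b_t\le1$, (1) and (5) give $\mathrm{KL}(P^G\|Q)\le\log Z+C$.

For any $P$ within one of the infimum, Proposition 1 with $\mu=P$ gives
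$$m:=\mathbb E_P\sigma\le C\log T. \tag{6}$$
By Lemma 1(4),
$$\mathbb E_Qe^{-\sigma/m}=\int_0^\infty Q(\sigma\le ms)e^{-s}\,ds\le\Lambda\,d!\,m^d/Z.$$
Gibbs' inequality now gives $\mathrm{KL}(P\|Q)\ge\log Z-d\log m-C$.

**Part 3.** Let $P'\in\mathcal P$ follow $P$ at states with gap below $d+2$, and $P^G$ elsewhere. The gap is monotone, so $P'$ agrees with $P$ until time $\sigma$ and with $P^G$ afterwards. After $\sigma$ all factors $b_t$ equal one, so $Q$ follows exactly the soft RL policy.

Let $\mathcal F_\sigma$ be the history up to $\sigma$. The chain rule, (5), and $\mathrm{KL}(P\|Q)\le\mathrm{KL}(P'\|Q)+o(1)$ give
$$\mathbb E_P\,\mathrm{KL}\big(P(\cdot\mid\mathcal F_\sigma)\,\|\,Q(\cdot\mid\mathcal F_\sigma)\big)\to0. \tag{7}$$

By (6), $\sigma\le T^{1/4}$ with probability tending to one. On this event, $Q(\cdot\mid\mathcal F_\sigma)$ has terminal density proportional to $r(z)\,n_{T-\sigma}(z-x_\sigma)$. The local limit theorem gives
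$$\sup_{t\le T^{1/4},\ x\in tA}\|n_{T-t}(\cdot-x)-n_T\|_1\to0.$$
Since $r\le\Lambda$ and $\int rn_T\ge c$, these terminal laws approach $\pi^{\rm soft}$ uniformly in total variation. Pinsker's inequality and (7) finish the proof. ∎

### B.3 Proof of Proposition 2

The law $Q^*$ has density $r(x_T)/(Zn_T(x_T))$. Let $\bar\varrho=\varrho/\int\varrho$. Take a smooth compactly supported cutoff $0\le\chi\le1$, and put
$$w=(\bar\varrho/\gamma)^\chi,\qquad c_\chi=\int w\gamma,\qquad\pi_\chi=w\gamma/c_\chi.$$
The function $\log w$ and its first two derivatives are bounded. Construct $P^G$ as above from the reward $w(x/\sqrt T)$, so that (5) holds with constants depending on $\chi$.

Write $z=x_T/\sqrt T$. Since $Z\le T^{d/2}\int\varrho$,
$$\mathrm{KL}(P^G\|Q^*)\le o(1)+\mathbb E_{P^G}\log\frac{w(z)\gamma_T(z)}{\bar\varrho(z)\int w\gamma_T}.$$
By (5) and the local limit theorem, the law of $z$ tends to $\pi_\chi$ in total variation and has bounded second moments.

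For any $\epsilon>0$, eventually $\gamma_T\le\gamma+\epsilon$. After this substitution the integrand grows at most linearly in absolute value, so its expectation converges. Letting $\epsilon\downarrow0$ gives
$$\limsup_T\mathrm{KL}(P^G\|Q^*)\le\mathrm{KL}(\pi_\chi\|\bar\varrho)\le\frac1{c_\chi}\int_{\chi<1}\gamma\log_+\frac\gamma{\bar\varrho}-\log c_\chi.$$

Now let $\chi$ equal one on larger and larger balls. We have $w\gamma\le\bar\varrho+\gamma$, and $\log(1/\bar\varrho)$ grows at most linearly. By dominated convergence, $c_\chi\to1$ and the right side tends to zero. ∎

## C Proof of Theorem 2

### C.1 Notation

Rescale by $L=1/\rho$, so that the square is $[0,L]^2$ and the moves are
$$e(v)=\big(\cos\tfrac{\pi v}2,\ \sin\tfrac{\pi v}2\big),\qquad v\in[0,1].$$
We still write $r$ for the rescaled reward, so $L^2/\Lambda\le Z\le\Lambda L^2$. At $s=(x,y)$ with $|s|>1$, the interval of values of $v$ leading to $s$ has length
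$$b(s)=\psi(x)+\psi(y)-1,\qquad\psi(z)=\tfrac2\pi\arcsin\min(z,1).$$

Each move increases $x+y$ by at least one. So a trajectory $s_1,\dots,s_m$ has $m\le\bar m:=\lfloor2L\rfloor+1$. With respect to $ds_1$ and the measures $dv$, the density of $Q$ is $r(s_m)Z^{-1}\prod_{t=2}^mb(s_t)^{-1}$.

From time three onwards, $\max(x,y)\ge1$. Such a state is in the *bulk* if $\min(x,y)\ge1$, and in a *strip* otherwise. In the bulk $b=1$, and trajectories never leave the bulk.

A strip state is a *wall state* if $\max(x,y)>L-1$. A trajectory visits at most two wall states, since they satisfy $L-1<x+y<L+1$. At every other strip state, all of $v\in[0,1]$ is admissible.

### C.2 The cost of one step

**Lemma 5.** *Let $q$ be a Beta density. Let $I_0,\dots,I_{J-1}\subset(0,1)$ be consecutive intervals of the form $[2^ib,2^{i+1}b]$, and put $M_i=\int_{I_i}vq(v)\,dv$. Then $\sum_iM_i\le9\max_iM_i$.*

*Proof.* For Beta parameters $\alpha_1,\alpha_2>0$,
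$$\frac{d\log(v^2q)}{d\log v}=\alpha_1+1-(\alpha_2-1)\frac v{1-v}.$$
If $\alpha_2\le1$, this is at least one, so $M_{i+1}\ge2M_i$ and the claim follows.

Otherwise, let $v_*$ be its zero. The derivative is at least $1/2$ below $v_*/2$, and at most $-1$ above $2v_*$. In the first region the $M_i$ grow by factors of at least $\sqrt2$. In the second they shrink by factors of at least $2$. At most three intervals lie in neither region. Finally, $(1-2^{-1/2})^{-1}+2+3<9$. ∎

At a strip state $s$ with head $p$, write $b=b(s)$ and $b'=b(s+e(v))$, and set
$$\Delta=\log\frac{b'}b,\qquad D=\int p\log\frac{p\,b'^2}b\,dv.$$

**Lemma 6.** *There is $a\in(0,1/15]$ with $\log(1/a)=O(K)$ such that, at every strip state,*
$$D-a\,\mathbb E_p\Delta\ \ge\ a-9a\,p(b'=1)-3a\,\mathbf 1_{\rm wall}.$$

*Proof.* By symmetry, assume that $y<1\le x$. The function $\psi$ is convex on $[0,1]$ and vanishes at zero, so $b'\ge\min(1,b+v)$. Thus $b/b'^2\le\bar k(v):=b/\min(1,b+v)^2$. Direct integration gives
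$$\int\bar k=1-b+b^2\le1,\qquad\int b^{1/2}b'^{-3/2}\,dv\le2. \tag{8}$$
Gibbs' inequality yields $D\ge0$ and $D\ge\frac12\mathbb E_p\Delta-\log2$. In particular,
$$1+\mathbb E_p\Delta\le3+2D. \tag{9}$$

Put $J=163K$ and $c_K=4^{-J}/72$. We claim that
$$1\le D/c_K+3\,p(b'=1)+\mathbf 1_{\rm wall}. \tag{10}$$
This is trivial at wall states. For the other states there are three cases.

*Case $b>1/2$.* The integral of $b/b'^2$ over $\{b'<1\}$ is at most $1-b\le1/2$, and its total integral is at most one. Halve this function on $\{b'=1\}$ and apply Gibbs' inequality. This gives $D+p(b'=1)\log2\ge\log(4/3)$, which implies (10).

*Case $2^{-J-1}\le b\le1/2$.* Here $D\ge-\log(1-b+b^2)\ge b/2\ge c_K$.

*Case $b<2^{-J-1}$.* Let $\hat k=\bar k/\int\bar k$, so that $D\ge\mathrm{KL}(p\|\hat k)$. For $0\le i<J$, the interval $I_i=[2^ib,2^{i+1}b]$ lies in $(0,1/2)$. Its $\bar k$-mass is $2^i/((1+2^i)(1+2^{i+1}))$, and $\int\bar k\in[3/4,1]$. Therefore
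$$\tfrac162^{-i}\le\hat k(I_i)\le\tfrac232^{-i}.$$
Suppose that $|p(I_i)-\hat k(I_i)|\le2^{-i}/12$ for every $i$. Then $b^{-1}\int_{I_i}vp\in[1/12,3/2]$ for every $i$. Applying Lemma 5 to each weighted mixture component gives $J/12\le9K\cdot3/2$, which contradicts $J=163K$. So $\mathrm{TV}(p,\hat k)\ge2^{-J}/12$, and Pinsker's inequality gives $D\ge c_K$.

Combining (9) and (10) proves the lemma with $a=c_K/5$. ∎

### C.3 The optimal value

Define potentials $\Phi_t=b^{a-1}$ for $t\ge3$, and
$$\Phi_t(s)=\int_0^1\frac{\Phi_{t+1}(s+e(v))}{b(s+e(v))}\,dv\quad(t=1,2),\qquad\Phi_0=\int_{\text{quarter disc}}\Phi_1.$$
Then $\Phi_t\ge1$ for $t\ge1$. In the integral defining $\Phi_0$, change variables from $s_1$ to $s_3$. The factors $1/b$ are backward probability densities, and $\psi(z)\ge2z/\pi$ on $[0,1]$. Hence
$$\Phi_0\le\int_{[0,3]^2\setminus[0,1)^2}b^{a-1}\le11/a.$$

Let $P\in\mathcal P_\rho$ have finite divergence. Write $\Pi$ for the product of its stop and continue probabilities along the trajectory, and $p_t$ for its action densities. Put
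$$X_0=\log\frac{p_0(s_1)\Phi_0}{\Phi_1(s_1)},\qquad X_t=\log\frac{p_t\,b(s_{t+1})\,\Phi_t(s_t)}{\Phi_{t+1}(s_{t+1})}.$$
Telescoping gives
$$\log\frac{dP}{dQ}=\log\frac Z{r(s_m)}+\log\Pi-\log\Phi_0+\log\Phi_m(s_m)+\sum_{t<m}X_t. \tag{11}$$

Each $X_t$ is the log-ratio of a probability density to a function of mass at most two, by (8). All terms in (11) therefore have integrable negative parts.

For $t\le2$, and in the bulk, the conditional expectation of $X_t$ is a KL divergence and is nonnegative. At a strip state with $t\ge3$, it equals $D-a\mathbb E_p\Delta$. Let $N$ count the moves from such states. A trajectory enters the bulk at most once and visits at most two wall states. So Lemma 6 gives
$$\mathbb E\sum_{t<m}X_t\ge a\,\mathbb EN-15a\ge a\,\mathbb EN-1.$$

For any positive probability vector $\pi$ on $\{1,\dots,\bar m\}$, we have $\mathbb E\log\Pi\ge\mathbb E\log\pi(m)$. To see this, apply Gibbs' inequality to each stopping decision, comparing it with the rule whose length has law $\pi$. Take $t_0=\lceil L^{3/4}\rceil$, and let $\pi$ be the equal mixture of the uniform laws on $\{1,\dots,\bar m\}$ and $\{1,\dots,t_0\}$. Then (11) yields
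$$\mathrm{KL}(P\|Q)\ge\log L-CK+a\,\mathbb EN+\tfrac14P(m\le t_0)\log L. \tag{12}$$

For the upper bound, use a uniform first step, uniform directions, and a length uniform on $\{1,\dots,\lfloor L\rfloor-1\}$. No arc is clipped and $b\le1$, so the divergence is at most $\log L+C$.

### C.4 The limiting sampler

Let $K=o(\log L)$, and let $P$ be within $o(1)$ of the infimum. By (12), $\mathbb EN\le L^{o(1)}$ and $P(m\le t_0)\to0$. Thus the event
$$G=\{m\ge t_0\text{ and }s_{t_0}\text{ is in the bulk}\}$$
has probability tending to one. On $G$ we have $|s_{t_0}|\le t_0=o(L)$.

Fix a bulk state $s$ with $|s|\le t_0$. All limits below are uniform in $s$. Let $S_j$ now denote a sum of $j$ moves with independent uniform $v$, and put
$$F_j=\mathbb E\big[r(s+S_j);\ s+S_j\in[0,L]^2\big],\qquad F=\sum_{j\ge0}F_j.$$
The continuation law $Q_s$ of $Q$ from $s$ has density $r(\text{endpoint})/F$.

Write $\varrho(u)$ for the original reward at $(u,u)$. The mean move is $(2/\pi,2/\pi)$. For $j=\lfloor\pi Lu/2\rfloor$, the law of large numbers gives $(s+S_j)/L\to(u,u)$ in probability. So for almost every $u<1$, both $F_j$ and $r(s+S_j)$ converge to $\varrho(u)$, the latter in probability. For $u>1$ we have $F_j\to0$, and $F_j=0$ when $j>2L$.

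Bounded convergence, applied also with a continuous test function, now shows two things. First, $F/L\to\frac\pi2\int_0^1\varrho$. Second, the rescaled terminal law of $Q_s$ converges weakly to the diagonal law in the theorem.

We next approximate $Q_s$ within our policy class. Fix $\epsilon\in(0,1)$. Draw $j\le(1-\epsilon)\pi L/2$ with probability $F_j/F^\epsilon$, where $F^\epsilon$ is the normalizing sum, and make $j$ uniform moves. Stop early on coming within distance one of the top or right side.

By Hoeffding's inequality, that boundary is approached with probability exponentially small in $L$. The log density ratio to $Q_s$ is then at most $\log(\Lambda^2\bar m)$. Otherwise it equals
$$\log(F/F^\epsilon)+\log\big(F_j/r(s+S_j)\big).$$
The second term is at most $2\log\Lambda$. It tends to zero in probability, because each $j$ has probability $O(1/L)$. So the divergence of this continuation from $Q_s$ is at most
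$$\log\frac{\int_0^1\varrho}{\int_0^{1-\epsilon}\varrho}+o(1).$$

Compare $P$ with the policy that switches to this continuation on $G$, just before the stopping decision at time $t_0$. The chain rule and near-optimality of $P$, followed by $\epsilon\downarrow0$, give
$$\mathbb E_P\big[\mathbf 1_G\,\mathrm{KL}\big(P(\cdot\mid s_1,\dots,s_{t_0})\,\|\,Q_{s_{t_0}}\big)\big]\to0.$$
Since $P(G)\to1$, Pinsker's inequality shows that $P_\top$ has the same weak limit as the terminal laws of the $Q_s$. ∎
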